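\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{The Entropy Cost of Homogeneity: A Sharp Alon--Boppana Bound for Doubly-Stochastic Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A doubly-stochastic matrix (DSM) contracts mean-zero signals by its second singular value $\sigma_2$, and a small $\sigma_2$ is usually attributed to high entropy. We ask how much entropy this collapse requires. We prove that for every real $d\ge 7$, an $n\times n$ DSM with average row entropy at most $\log d$ satisfies $\sigma_2\ge(1-o(1))\,2\sqrt{d-1}/d$. This \textbf{Entropy Floor} is the Alon--Boppana bound with the degree replaced by the exponential of the entropy. It assumes no sparsity, symmetry or girth, and it holds for all $d=n^{o(1)}$. For integer $d\ge7$, Ramanujan graphs attain it, and every nearly optimal matrix is close to a rescaled zero-one matrix. The \textbf{integer threshold $7$ is exact}: for each $d=2,\dots,6$, a layer with a residual connection has entropy at most $\log d$ and contracts strictly faster than every large $d$-regular graph.
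\end{abstract}

\section{Introduction}

Sinkhorn layers mix features with a doubly-stochastic matrix $M\in\R^{n\times n}$. Liu \cite{liu} records two statistics of such a layer, the entropy $H(M)=-\sum_{i,j}M_{ij}\log M_{ij}$ and the singular value $\sigma_2(M)$. In those experiments the second falls as the first rises, an effect named the Homogeneity Trap. Related forms of collapse are studied in \cite{lapenna,lsy}.

Write $h(M)=H(M)/n$ for the entropy per row. A large value of $h$ does not by itself imply collapse: the direct sum of a $1\times1$ block and a uniform block has $h=\log n-o(1)$ and $\sigma_2=1$. We study the converse. \textit{How small can $\sigma_2$ be on a given entropy budget?} Define
\[
\sigma_n^*(d)=\min\{\sigma_2(M): M \text{ is an } n\times n \text{ DSM},\ h(M)\le\log d\},\qquad R(d)=\frac{2\sqrt{d-1}}{d}.
\]
Jensen's inequality gives $\|M\|_F^2\ge ne^{-h(M)}$, hence $\sigma_n^*(d)\ge(1-o(1))/\sqrt d$. The random walk on a $d$-regular graph has entropy $\log d$ per row, and among these walks the Alon--Boppana theorem \cite{nilli} gives the larger bound $R(d)-o(1)$. An entropy budget admits many more competitors, including dense matrices and matrices that combine a few large entries with many small ones. We show that for integers $d\ge2$,
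\begin{equation}\label{eq:headline}
\lim_{n\to\infty}\sigma_n^*(d)=R(d)\quad\text{if and only if}\quad d\ge7.
\end{equation}

Earlier extensions of the Alon--Boppana theorem constrain the number of edges. Hoory \cite{hoory} and Jiang \cite{jiang} treat irregular graphs. The closest result is that of Polyanskii and Sadykov \cite{ps}, who obtain the Ramanujan constant for weighted graphs with constant weighted degree and average combinatorial degree $d\ge39$, under a robustness hypothesis. Srivastava and Trevisan \cite{st} treat general weighted graphs of large girth, to leading order as $d\to\infty$. Their test vector produces the quantity $2\,\mathbb{E}\sqrt{w}$, where $w$ is the weight of a step of the walk, and so already suggests the leading term $2e^{-h/2}$. On the entropy side, Gou\"ezel, Math\'eus and Maucourant \cite{gmm} prove a sharp inequality between the spectral radius and the \emph{asymptotic} entropy of a walk on a group, and Lavi \cite{lavi} bounds the entropy of a DSM in terms of its rank. We know of no earlier sharp bound on $\sigma_2$ in terms of $H(M)$.

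\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Entropy Floor:} We prove $\sigma_n^*(d)\ge(1-o(1))R(d)$ for all real $d\ge7$, with an explicit finite-$n$ error (Theorem~\ref{thm:floor}).
\item \textbf{Rigidity:} For $d\ge 7$, the floor is attained exactly when $d$ is an integer, and only by matrices that put almost all their mass on entries near $1/d$ (Theorem~\ref{thm:rigid}).
\item \textbf{Exact Threshold:} For $d=2,\dots,6$, explicit residual layers go below the floor (Theorem~\ref{thm:residual}).
\end{itemize}

\section{Preliminaries and Assumptions}

\subsection{Technical Assumptions}

Logarithms are natural, and $0\log0=0$.

\begin{assumption}[Mixing Operator]
The matrix $M\in\R^{n\times n}$ is nonnegative, with $M\one=M^\top\one=\one$. Primitivity is not required.
\end{assumption}

\begin{remark}[Sinkhorn Layers]
Positive DSMs are dense among all DSMs, and each is the Sinkhorn output at temperature $T$ for the cost $-T\log M_{ij}$. All examples below are therefore Sinkhorn layers, up to an arbitrarily small change in $h$ and $\sigma_2$.
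\end{remark}

\begin{assumption}[Symmetric Form]\label{ass:W}
The matrix $W=(w_{uv})$ is a symmetric $N\times N$ DSM with zero diagonal. Its edges are the pairs $\{u,v\}$ with $w_{uv}>0$. Its second largest eigenvalue is $\lambda_2(W)$, and $h(W)=H(W)/N$.
\end{assumption}

We pass from $M$ to $W=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, which has $N=2n$, $h(W)=h(M)$ and $\lambda_2(W)=\sigma_2(M)$.

\subsection{The Covering Tree}

Let $T_u$ be the tree of non-backtracking walks from $u$. Each walk is joined to its one-step extensions by an edge carrying the weight of the added step. Let $A_u$ be the weighted adjacency operator on $\ell^2(T_u)$, and set $\varrho(W)=\max_u\|A_u\|\le1$.

Comparing $\lambda_2$ with the covering tree goes back to Greenberg \cite{greenberg}. We need a version that is uniform over all $W$, including dense ones.

\begin{lemma}[Transfer from the Tree]\label{lem:transfer}
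For every integer $r\ge1$ and every $0<\epsilon\le\frac12$,
\[
\lambda_2(W)\ge\big(\varrho(W)-2\sqrt\epsilon\big)\cos\frac{\pi}{r+2}-\frac{4\epsilon^{-r}}{N}.
\]
In particular, $\varrho(W)\le\lambda_2(W)+o(1)$ as $N\to\infty$, uniformly in $W$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

The next lemma is a form of Aomoto's equations \cite{aomoto}; see also \cite{gvk}. Throughout the paper, the variables $\zeta\in(0,1)$, $m$ and $x$ are linked by
\begin{equation}\label{eq:vars}
m=\frac{\zeta^2}{1-\zeta^2},\qquad x=\frac{\zeta}{1-\zeta^2}=\sqrt{m(1+m)}.
\end{equation}

\begin{lemma}[Green Function Coordinates]\label{lem:green}
Let $\rho>\varrho(W)$. There are numbers $\tau_u>0$ on the vertices and $z_{uv}>0$ on the directed edges such that $\zeta_{uv}:=\sqrt{z_{uv}z_{vu}}<1$ and
\begin{equation}\label{eq:green}
\tau_u+\sum_v w_{uv}z_{uv}=\rho,\qquad w_{uv}z_{uv}=\tau_u m_{uv},\qquad w_{uv}=\sqrt{\tau_u\tau_v}\,x_{uv}.
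\end{equation}
\end{lemma}
\begin{proof}
Let $T_{uv}\subset T_u$ consist of the walks whose first step is $u\to v$. The restriction of $\rho-A_u$ to $T_{uv}$ is positive and invertible. Let $g_{uv}>0$ be the diagonal entry of its inverse at the top vertex. The Schur complement of $\rho-A_u$ at the root is
\[
\tau_u:=\rho-\sum_v w_{uv}^2g_{uv}>0.
\]
Since $T_{vu}$ is isomorphic to $T_u\setminus T_{uv}$, the same formula gives $1/g_{vu}=\tau_u+w_{uv}^2g_{uv}$. Put $z_{uv}=w_{uv}g_{uv}$. The first identity is immediate, and
\[
\tau_uz_{vu}=w_{uv}(1-z_{uv}z_{vu}).
\]
Hence $\zeta_{uv}<1$. Multiplying this relation by $z_{uv}$ gives the second identity. Multiplying it by the same relation with $u,v$ exchanged gives the third.
\end{proof}

\section{Theoretical Analysis of the Entropy Floor}

\subsection{An Exact Entropy Identity}

Fix a real $d\ge7$. In this subsection and the next, we assume $\varrho(W)<R(d)$ and apply Lemma~\ref{lem:green} with $\rho=R(d)$. The goal is to show that $h(W)\ge\log d$. The reference values, which come from the $d$-regular tree, are
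\[
\zeta_0=\frac1{\sqrt{d-1}},\qquad \tau_0=\frac{d-2}{d\sqrt{d-1}},\qquad q=\frac{\zeta_0}{\tau_0}=\frac{1+\zeta_0^2}{1-\zeta_0^2}=\frac d{d-2}\le\frac75.
\]
Let $f(\zeta)=\log(1/\zeta-\zeta)=-\log x$. Then
\[
\tau_0+\zeta_0=R(d),\qquad f(\zeta_0)=\log(d\tau_0),\qquad f'(\zeta_0)=-1/\tau_0.
\]
Set $t_u=\tau_u/\tau_0$ and $\ell(t)=t-1-\log t\ge0$, and define
\[
D(\zeta)=f(\zeta)-f(\zeta_0)+\frac{\zeta-\zeta_0}{\tau_0},\qquad
\Psi(z,z')=2D\big(\sqrt{zz'}\big)+\frac{(\sqrt z-\sqrt{z'})^2}{\tau_0}.
\]

\begin{lemma}[Entropy Identity]\label{lem:identity}
With the last sum taken over unordered edges,
\begin{equation}\label{eq:identity}
N\big(h(W)-\log d\big)=\sum_u\ell(t_u)+\sum_{\{u,v\}}w_{uv}\Psi(z_{uv},z_{vu}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:green}, $-\log(d\,w_{uv})=-\frac12\log(t_ut_v)+f(\zeta_{uv})-f(\zeta_0)$. Multiply by $w_{uv}$ and sum over directed edges. Since rows sum to one,
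\[
N\big(h(W)-\log d\big)=-\sum_u\log t_u+2\sum_{\{u,v\}}w_{uv}\big(f(\zeta_{uv})-f(\zeta_0)\big).
\]
The first identity in \eqref{eq:green} reads $t_u-1+\tau_0^{-1}\sum_vw_{uv}(z_{uv}-\zeta_0)=0$. Adding it for every $u$ gives \eqref{eq:identity}.
\end{proof}

If $f$ were convex, every term in \eqref{eq:identity} would be nonnegative. However, $D(\zeta)\to-\infty$ as $\zeta\to1$, so an edge with large $\zeta$ saves entropy. We show that when $d\ge7$, its two endpoints and their other edges lose more than it saves.

\subsection{Light and Heavy Edges}

Call an edge \textit{light} if $m_{uv}\le2/3$, equivalently $\zeta_{uv}^2\le2/5$, and \textit{heavy} otherwise. Put $\theta=7/24$ and define
\[
\phi(z)=D(\min\{z,\zeta_0\}),\qquad \kappa(m)=\theta x(\log x+2.12)-m,
\]
\[
g(y)=\log\frac{6-y^2}{5y}+\frac75(y-1)\quad(0<y\le1),\qquad g(y)=0\quad(y\ge1).
\]
The functions $\kappa$ and $g$ do not depend on $d$.

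\begin{lemma}[Scalar Bounds]\label{lem:scalar}
For every $d\ge7$:
\begin{enumerate}
\item[(a)] $D(\zeta)\ge0$ for $0<\zeta\le\sqrt{2/5}$, with equality only at $\zeta_0$.
\item[(b)] For $c\le4$, the function $m\mapsto x(\log x+c)$ is convex on $[2/3,\infty)$.
\item[(c)] For $m\ge2/3$, we have $\kappa(m)\ge0$ and $\tau_0xD(\zeta)\ge-\kappa(m)$.
\item[(d)] The function $g$ is convex, and $\phi(\zeta_0y)\ge g(y)\ge0$ for all $y>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

\begin{lemma}[Splitting an Edge]\label{lem:split}
Define
\[
c_{uv}=\begin{cases}
w_{uv}\,\phi(z_{uv})&\text{if }\{u,v\}\text{ is light},\\
-t_u\kappa(m_{uv})+m_{uv}\big(\sqrt{t_v}-\sqrt{t_u}\big)_+^2&\text{if }\{u,v\}\text{ is heavy}.
\end{cases}
\]
Then $w_{uv}\Psi(z_{uv},z_{vu})\ge c_{uv}+c_{vu}$ for every edge.
\end{lemma}
\begin{proof}
For a heavy edge, \eqref{eq:green} and Lemma~\ref{lem:scalar}(c) give
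\[
w\Psi=2\sqrt{t_ut_v}\,\tau_0xD(\zeta)+m\big(\sqrt{t_u}-\sqrt{t_v}\big)^2
\ge-(t_u+t_v)\kappa(m)+m\big(\sqrt{t_u}-\sqrt{t_v}\big)^2,
\]
and the right side is $c_{uv}+c_{vu}$.

For a light edge we must show $\Psi(z,z')\ge\phi(z)+\phi(z')$ whenever $zz'\le2/5$. If $z,z'\ge\zeta_0$, the right side vanishes and Lemma~\ref{lem:scalar}(a) applies. If $z,z'\le\zeta_0$, then
\[
\Psi(z,z')-D(z)-D(z')=\log\frac{(1-zz')^2}{(1-z^2)(1-z'^2)}\ge0.
\]
Finally, suppose $z<\zeta_0<z'$. Increase $z$ and decrease $z'$, keeping their product fixed, until one of them reaches $\zeta_0$. Along this path, $\Psi-\phi(z)-\phi(z')$ equals a constant plus $z'/\tau_0-f(z)$. Its derivative in $\log z$ is
\[
\frac{1+z^2}{1-z^2}-\frac{z'}{\tau_0}\le q-q=0.
\]
At the end of the path it is nonnegative by one of the first two cases. It was therefore nonnegative at the start.
\end{proof}

Call $(\alpha,\nu)$ \textit{admissible} if $0\le\alpha\le1$, $\nu\ge\frac1{10}$, and $\alpha-\frac75\nu y\le g(y)$ for all $y>0$. Taking $y=1$ shows that $\alpha\le\frac75\nu$. For such a pair, put
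\begin{equation}\label{eq:FE}
G(m)=\nu m-\alpha\theta x-\kappa(m)-\frac{\alpha^2(1+m)}{47},\qquad
F(m)=1+\nu+G(m),\qquad E=e^{12\nu/5-\alpha}.
\end{equation}
By Lemma~\ref{lem:scalar}(b) with $c=2.12+\alpha$, both $G$ and $F$ are concave on $[2/3,\infty)$.

\begin{lemma}[Choice of Multipliers]\label{lem:cert}
For every $m\ge2/3$ there is an admissible pair with $F(m)\ge e^{1/500}E$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:numerical}.
\end{proof}

\begin{lemma}[Heavy Edges Are Paid for Locally]\label{lem:vertex}
If $u$ lies on a heavy edge, then
\[
S_u:=\ell(t_u)+\sum_vc_{uv}\ge\frac1{500}.
\]
\end{lemma}
\begin{proof}
Write $t=t_u$. The symbols $\sum_{\mathrm L}$ and $\sum_{\mathrm H}$ denote sums over the light and heavy edges at $u$. Let $m_*$ be the largest $m_{uv}$ at $u$, and take the pair $(\alpha,\nu)$ that Lemma~\ref{lem:cert} provides for $m_*$.
\begin{enumerate}
\item \textbf{Light Edges:} Let $y=z_{uv}/\zeta_0$ and $P=t(1+\sum_{\mathrm H}m)-1$. By \eqref{eq:green}, $\sum_{\mathrm L}wy=1-P/q$. We claim that
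\[
\textstyle\sum_{\mathrm L}c_{uv}\ge\alpha\big(1-\sum_{\mathrm H}w\big)-\frac75\nu+\nu P.
\]
If $P\ge0$, sum the bounds $c_{uv}\ge w(\alpha-\frac75\nu y)$ and use $q\le\frac75$. If $P<0$, the right side is negative because $\alpha\le\frac75\nu$, while the left side is nonnegative.

\item \textbf{Heavy Edges:} Let $\Delta=(\sqrt{t_v}-\sqrt t)_+$. Since $\tau_0\le\theta$ (Appendix~\ref{app:scalar}), we have $w\le\theta x(t+\sqrt t\,\Delta)$. Completing the square, and using $x^2=m(1+m)$ and $\theta^2/4<1/47$, gives
\[
m\Delta^2-\alpha w\ge-t\Big(\alpha\theta x+\frac{\alpha^2(1+m)}{47}\Big).
\]
Hence $c_{uv}+\nu tm-\alpha w\ge tG(m)$. Combined with Step 1, this yields
\[
\textstyle S_u\ge t\big(1+\nu+\sum_{\mathrm H}G(m)\big)-1-\log t-\log E.
\]

\item \textbf{Reduction to One Edge:} We have $E\ge e^\nu\ge1+\nu$, so $G(m_*)\ge0$. Also,
\[
G(2/3)\ge\tfrac23\nu-0.308\alpha-0.0014-0.036\alpha^2\ge0.18\nu-0.0014>0.
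\]
By concavity, $G\ge0$ on $[2/3,m_*]$. Thus $1+\nu+\sum_{\mathrm H}G(m)\ge F(m_*)$.

\item \textbf{Optimization in $t$:} The inequality $at-1-\log t\ge\log a$, valid for $a,t>0$, now gives $S_u\ge\log F(m_*)-\log E\ge1/500$. \qedhere
\end{enumerate}
\end{proof}

\subsection{The Finite-$n$ Bound}

\begin{proposition}[Entropy Floor on the Tree]\label{prop:tree}
Let $d\ge7$ and $\varrho(W)<R(d)$. If $U$ is the set of vertices lying on heavy edges, then
\begin{equation}\label{eq:stable}
N\big(h(W)-\log d\big)\ge\frac{|U|}{500}+\sum_{u\notin U}\ell(t_u)+2\sum_{\{u,v\}\subset U^c}w_{uv}D(\zeta_{uv}),
\end{equation}
and every term on the right is nonnegative. Consequently, every $W$ with $h(W)\le\log d$ has $\varrho(W)\ge R(d)$.
\end{proposition}
\begin{proof}
Start from \eqref{eq:identity}. Edges inside $U^c$ are light, and for them we use $\Psi\ge2D\ge0$. Apply Lemma~\ref{lem:split} to every other edge. A share $c_{uv}$ with $u\notin U$ belongs to a light edge, so it is nonnegative and may be dropped. Lemma~\ref{lem:vertex} then gives \eqref{eq:stable}.

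For the last claim, if $\varrho(W)<R(d)$, then $\varrho(W)<R(d')$ for some $d'>d$. Hence $h(W)\ge\log d'>\log d$.
\end{proof}

\begin{theorem}[Entropy Floor]\label{thm:floor}
Let $d\ge7$ be real and $n\ge3$. Every $n\times n$ DSM with $H(M)\le n\log d$ satisfies
\[
\sigma_2(M)\ge\frac{2\sqrt{d-1}}d\,\big(1-6\eta^2\big),\qquad\text{where }\ \eta=\frac{\log d+4\log\log n}{\log n}.
\]
\end{theorem}
\begin{proof}
We may assume $\eta\le\frac12$, since otherwise the bound is negative. Let $W$ be the symmetric form of $M$. Proposition~\ref{prop:tree} gives $\varrho(W)\ge R(d)$. Apply Lemma~\ref{lem:transfer} with
\[
\epsilon=n^{-\eta}=\frac1{d\log^4n}\le\frac17,\qquad r=\lfloor1/\eta\rfloor-1.
\]
Then $r+2\ge1/\eta$ and $\epsilon^{-r}\le\epsilon n$, so
\[
\sigma_2(M)\ge R(d)\Big(1-\frac{\pi^2\eta^2}2\Big)-2\sqrt\epsilon-4\epsilon.
\]
We have $R(d)\ge1.8/\sqrt d$ and $\eta\ge\log7/\log n$. Therefore $2\sqrt\epsilon+4\epsilon\le4\sqrt\epsilon\le R(d)\eta^2$. Finally, $\pi^2/2+1<6$.
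\end{proof}

\begin{remark}[Weighted Graphs]
The same proof, with $n=N$, bounds $\max\{\lambda_2(W),0\}$ for every $W$ as in Assumption~\ref{ass:W} with $h(W)\le\log d$. Average combinatorial degree at most $d$ implies this entropy bound. The Ramanujan constant in the setting of \cite{ps} thus follows for all $d\ge7$, with no robustness hypothesis.
\end{remark}

\subsection{Attainment and Rigidity}

\begin{theorem}[Optimal Layers]\label{thm:rigid}
Fix a real $d\ge7$.
\begin{enumerate}
\item[(a)] If $d$ is an integer, then $R(d)(1-6\eta^2)\le\sigma_n^*(d)\le R(d)$ for all $n\ge3$.
\item[(b)] Suppose that DSMs $M_n$, along a sequence of sizes $n\to\infty$, satisfy $h(M_n)\le\log d+o(1)$ and $\sigma_2(M_n)\le R(d)+o(1)$. Then $d$ is an integer, and there are zero-one matrices $B_n$ with
\[
\sum_{i,j}\Big|(M_n)_{ij}-\frac1d(B_n)_{ij}\Big|=o(n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
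Marcus, Spielman and Srivastava \cite{mss} prove that for every $n$ and every integer $d\ge3$, some sum of $d$ permutation matrices of size $n$ has second singular value at most $2\sqrt{d-1}$. After division by $d$, each of its rows has entropy at most $\log d$. Together with Theorem~\ref{thm:floor}, this proves (a).

For (b), let $W_n$ be the symmetric form of $M_n$. Lemma~\ref{lem:transfer} gives $\varrho(W_n)\le R(d)+o(1)$.
\begin{enumerate}
\item \textbf{Perturbation:} Fix an integer $b\ge3$ with $R(b)\le R(d)/2$. Let $K$ be the simple random walk on the complete graph with $b+1$ vertices, and put
\[
W_n'=(1-\delta_n)\,W_n\otimes I+\delta_n\,I\otimes K.
\]
The two summands have disjoint supports. In a covering tree of $W_n'$, the edges of the first form disjoint rescaled copies of covering trees of $W_n$. The edges of the second form disjoint $b$-regular trees, each of norm $\delta_nR(b)$. If $\delta_n\to0$ slowly enough, then for large $n$,
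\[
\varrho(W_n')\le(1-\delta_n)\varrho(W_n)+\tfrac12\delta_nR(d)<R(d).
\]
Moreover, $h(W_n')=h(W_n)+o(1)$.

\item \textbf{Concentration of Weights:} Choose a directed edge $(u,v)$ of $W_n'$ with probability proportional to its weight. Each endpoint is uniformly distributed. By \eqref{eq:stable}, both endpoints avoid $U$ with probability tending to one, and $\ell(t_u)$, $\ell(t_v)$ and $D(\zeta_{uv})$ tend to zero in probability. Hence $t_u,t_v\to1$. Lemma~\ref{lem:scalar}(a) and $D(0+)=\infty$ give $\zeta_{uv}\to\zeta_0$. By \eqref{eq:green}, the weight of the chosen edge tends in probability to $\tau_0e^{-f(\zeta_0)}=1/d$. Since $\delta_n\to0$, the same holds for $W_n$.

\item \textbf{Rounding:} Choose $\epsilon_n\to0$ so that the entries of $M_n$ outside $[(1-\epsilon_n)/d,(1+\epsilon_n)/d]$ have total mass $o(n)$. Let $B_n$ be the indicator of the remaining entries. This gives the stated estimate. Each row contributes at least $\operatorname{dist}(d,\mathbb Z)/d$ to its left side, so $d$ is an integer. \qedhere
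\end{enumerate}
\end{proof}

\section{Extension to Residual and Deep Mixing}

\subsection{Residual Layers Beat Ramanujan Graphs below Seven}

For a probability vector $p$, let
\[
\Lambda(p)=\min_{s\ge0}\Big[2s+\sum_i\Big(\sqrt{s^2+p_i^2}-s\Big)\Big].
\]
Let $P_1,\dots,P_k$ be independent uniform $n\times n$ permutation matrices, and let $\lambda_1,\dots,\lambda_k$ be the left translations by the generators of the free group on $k$ letters. Bordenave and Collins \cite{bc} prove that the norm on $\one^\perp$ of any fixed polynomial in the $P_i$ converges in probability to the norm of the same polynomial in the $\lambda_i$. Akemann and Ostrand \cite{ao} prove that $\|p_0I+\sum_{i\ge1}p_i\lambda_i\|=\Lambda(p)$. Together these give
\begin{equation}\label{eq:free}
\sigma_2\Big(p_0I+\sum_{i=1}^kp_iP_i\Big)\longrightarrow\Lambda(p)\quad\text{in probability}.
\end{equation}

\begin{theorem}[Failure below Seven]\label{thm:residual}
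For each $d\in\{2,3,4,5,6\}$, we have $\limsup_n\sigma_n^*(d)<R(d)-0.005$.
\end{theorem}
\begin{proof}
Consider the residual layer
\[
M=aI+\frac{1-a}k\,(P_1+\dots+P_k),\qquad p=\Big(a,\frac{1-a}k,\dots,\frac{1-a}k\Big).
\]
Each row of $M$ is obtained from $p$ by possibly merging entries, so $h(M)\le H(p)$. Taking $s=1/10$ gives
\[
\Lambda(p)\le\sqrt{a^2+\tfrac1{100}}+\sqrt{(1-a)^2+\tfrac{k^2}{100}}-\tfrac{k-1}{10}.
\]
Now apply \eqref{eq:free} with the following parameters. When $a=\frac12$, we have $e^{H(p)}=2\sqrt k$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$d$&$a$&$k$&$e^{H(p)}\le$&$\Lambda(p)\le$&$R(d)\ge$\\
\midrule
2&$4/5$&2&1.90&0.9891&1\\
3&$5/8$&3&2.93&0.9132&0.9428\\
4&$1/2$&4&4&0.8503&0.8660\\
5&$1/2$&6&4.90&0.7910&0.8000\\
6&$1/2$&9&6&0.7395&0.7453\\
\bottomrule
\end{tabular}
\end{center}
In each row, $e^{H(p)}\le d$ and $\Lambda(p)<R(d)-0.005$.
\end{proof}

Theorems~\ref{thm:rigid}(a) and~\ref{thm:residual} prove \eqref{eq:headline}. The same coordinates show that these examples cannot be improved by arranging their weights differently.

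\begin{proposition}[Optimality for a Given Profile]\label{prop:profile}
Uniformly over $n\times n$ DSMs, $\sigma_2(M)$ is at least the average of $\Lambda$ over the $2n$ rows and columns of $M$, minus $o(1)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:green} to the symmetric form, with any $\rho>\varrho(W)$. The function $Z(x)=(\sqrt{1+4x^2}-1)/(2x)$ is the inverse of the convex increasing map $\zeta\mapsto x$. It is therefore concave, and $Z(0)=0$. On an edge, let $c=\sqrt{\tau_u/\tau_v}$ and $\bar c=(c+1/c)/2\ge1$. By \eqref{eq:green},
\[
Z(w/\tau_u)+Z(w/\tau_v)=Z(x/c)+Z(cx)\le2Z(\bar cx)\le2\bar cZ(x)=z_{uv}+z_{vu}.
\]
Summing the first identity in \eqref{eq:green} over $u$ gives
\[
N\rho\ge\sum_u\Big[\tau_u+\sum_vw_{uv}Z(w_{uv}/\tau_u)\Big].
\]
The bracket is the expression defining $\Lambda$ for row $u$, evaluated at $s=\tau_u/2$. Let $\rho\downarrow\varrho(W)$ and use Lemma~\ref{lem:transfer}.
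\end{proof}

\subsection{The Entropy Budget of a Deep Stack}

Spreading the mixing over many layers does not avoid the floor.

\begin{corollary}[Cost of Collapse at Any Depth]
Fix $0<\gamma<R(7)$. If $n\times n$ DSMs $M_1,\dots,M_L$ satisfy $\sigma_2(M_1\cdots M_L)\le\gamma$, then
\[
\sum_{j=1}^Lh(M_j)\ge\log\frac{2\big(1+\sqrt{1-\gamma^2}\big)}{\gamma^2}-o(1)
\]
as $n\to\infty$, uniformly in $L$. The bound is attained when $\gamma=R(d)$ for an integer $d\ge8$.
\end{corollary}
\begin{proof}
Let $X_0,\dots,X_L$ be the Markov chain with these transition matrices and a uniform start. Every $X_j$ is uniform, so
\[
h(M_1\cdots M_L)=H(X_L\mid X_0)\le H(X_1,\dots,X_L\mid X_0)=\sum_jh(M_j).
\]
The number $d_\gamma=2(1+\sqrt{1-\gamma^2})/\gamma^2>7$ solves $R(d_\gamma)=\gamma$. For each fixed $d\in[7,d_\gamma)$ and all large $n$, Theorem~\ref{thm:floor} forces $h(M_1\cdots M_L)>\log d$. Attainment follows from Theorem~\ref{thm:rigid}(a) with $L=1$.
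\end{proof}

\section{Numerical Details}\label{sec:numerical}

This section proves Lemma~\ref{lem:cert}. No simulation is involved. Concavity reduces the lemma to ten inequalities between closed-form numbers and one tail estimate.

\paragraph{Bounded Range: $2/3\le m\le20$.}
The tangent to the convex function $g$ at $y_0\in(0,1)$ is $y\mapsto\alpha-\frac75\nu y$, where
\[
\alpha=\log\frac{6-y_0^2}{5y_0}+\frac{6+y_0^2}{6-y_0^2}-\frac75,\qquad
\nu=\frac{5(6+y_0^2)}{7y_0(6-y_0^2)}-1.
\]
We use five tangents, each on one interval $[m_-,m_+]$. At the endpoints, the quantities entering \eqref{eq:FE} are as follows, to five decimals.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$m$&$2/3$&$5/4$&$2$&$3$&$6$&$20$\\
\midrule
$\theta x$&0.30744&0.48914&0.71443&1.01036&1.89022&5.97739\\
$\kappa(m)$&0.00131&0.03988&0.15465&0.39730&1.53976&10.72454\\
\bottomrule
\end{tabular}
\end{center}
In the next table, $F$ is rounded down and $E$ is rounded up.
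\begin{center}
\begin{tabular}{ccccccc}
\toprule
$[m_-,m_+]$&$y_0$&$\alpha$&$\nu$&$F(m_-)$&$F(m_+)$&$E$\\
\midrule
$[2/3,\,5/4]$&$4/5$&0.131476&0.106077&1.1344&1.1336&1.1311\\
$[5/4,\,2]$&$2/3$&0.270826&0.242857&1.3705&1.3757&1.3663\\
$[2,\,3]$&$3/5$&0.358931&0.342452&1.6080&1.5988&1.5888\\
$[3,\,6]$&$1/2$&0.519866&0.552795&2.2656&2.3068&2.2409\\
$[6,\,20]$&$2/5$&0.726378&0.883562&4.1935&4.2526&4.0317\\
\bottomrule
\end{tabular}
\end{center}
All five pairs are admissible, and in each row $F(m_\pm)/E>1.0022>e^{1/500}$. Since $F$ is concave, the inequality holds on the whole interval.

\paragraph{Tail: $m\ge20$.}
Let $Y=\log(1+m)>3$, and take $\alpha=\frac12$ and $\nu=\frac5{12}(Y-\frac12)>1$. This pair is admissible because its line lies below the tangent at $y_0=\frac12$. It has $E=(1+m)/e<0.37(1+m)$. Since $1\le x\le1+m$,
\[
\frac{F(m)}{1+m}\ge1+\frac5{12}\Big(Y-\frac12\Big)-\frac7{24}(Y+2.62)-\frac1{188}\ge\frac Y8+0.022>0.39.
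\]
This completes the proof of Lemma~\ref{lem:cert}. \qed

\section{Conclusion}

At entropy $\log d$ per row, with $d\ge7$, no large doubly-stochastic layer contracts details asymptotically faster than the Ramanujan rate $2\sqrt{d-1}/d$. For integer $d$, the layers that reach this rate are essentially unweighted graphs. For every integer budget from $2$ to $6$, a strong skip connection combined with many weak links does better. We have not determined the limiting value of $\sigma_n^*(d)$ for $d\le6$ or for non-integer $d$, nor the smallest real number from which Theorem~\ref{thm:floor} holds.

\newpage
\begin{appendices}

\section{Transfer from the Covering Tree}\label{app:transfer}

We prove Lemma~\ref{lem:transfer}. Sine profiles and projection from the cover are standard in proofs of the Alon--Boppana theorem; see \cite{friedman,jiang}. Choose a rooted tree $T_u$ whose operator $A=A_u$ has norm $\varrho(W)$.

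\paragraph{Removing Small Weights.}
Write $A=A'+A''$, where $A''$ contains the weights below $\epsilon$. Then $A''=B+B^*$, where $B$ sends each vertex to its children. Distinct vertices have disjoint sets of children, so
\[
\|B\|^2\le\max_v\sum_{v':\,w_{vv'}<\epsilon}w_{vv'}^2\le\epsilon.
\]
Hence $\|A'\|\ge\varrho(W)-2\sqrt\epsilon$.

\paragraph{Projecting a Finite Subtree.}
Let $\psi\ge0$ be supported on a finite subtree $S$. Let $\operatorname{pr}$ map a walk to its endpoint, and put $\bar\psi(v)=(\sum_{\operatorname{pr}(a)=v}\psi(a)^2)^{1/2}$, so that $\|\bar\psi\|=\|\psi\|$. The tree edges above a given edge of $W$ form a matching. Cauchy--Schwarz therefore gives
\begin{align*}
\langle\psi,A'\psi\rangle\le\langle\bar\psi,W\bar\psi\rangle
&\le\lambda_2(W)\|\bar\psi\|^2+\frac{1-\lambda_2(W)}N\langle\bar\psi,\one\rangle^2\\
&\le\Big(\lambda_2(W)+\frac{2|S|}N\Big)\|\psi\|^2.
\end{align*}
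Within $r+1$ consecutive levels, each component of the graph of $A'$ is a tree of depth at most $r$ with at most $1/\epsilon$ children per vertex. It has at most $2\epsilon^{-r}$ vertices. Summing over components, every finitely supported $\psi\ge0$ on $r+1$ consecutive levels satisfies
\begin{equation}\label{eq:strip}
\langle\psi,A'\psi\rangle\le\big(\lambda_2(W)+4\epsilon^{-r}/N\big)\|\psi\|^2.
\end{equation}

\paragraph{Localizing to Strips.}
Let $\chi(j)=\sqrt{2/(r+2)}\,\sin(\pi j/(r+2))$ for $1\le j\le r+1$, and $\chi(j)=0$ otherwise. Then $\sum_j\chi(j)^2=1$ and $\sum_j\chi(j)\chi(j+1)=\cos(\pi/(r+2))$. For finitely supported $\psi\ge0$ and $j\in\mathbb Z$, put $\psi_j(a)=\chi(|a|-j)\psi(a)$, where $|a|$ is the level of $a$. Then
\[
\sum_j\|\psi_j\|^2=\|\psi\|^2,\qquad
\sum_j\langle\psi_j,A'\psi_j\rangle=\cos\frac\pi{r+2}\,\langle\psi,A'\psi\rangle.
\]
Apply \eqref{eq:strip} to each $\psi_j$. Since $A'$ has nonnegative entries, taking the supremum over such unit vectors $\psi$ gives
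\[
\|A'\|\cos\frac\pi{r+2}\le\lambda_2(W)+\frac{4\epsilon^{-r}}N.
\]
This proves the inequality. For the final assertion, let $N\to\infty$, and then let $r\to\infty$ and $\epsilon\to0$. \qed

\section{Scalar Estimates}\label{app:scalar}

We prove Lemma~\ref{lem:scalar}. Differentiation gives
\[
f'(\zeta)=-\frac{1+\zeta^2}{\zeta(1-\zeta^2)},\qquad f''(\zeta)=\frac{1-4\zeta^2-\zeta^4}{\zeta^2(1-\zeta^2)^2}.
\]
Thus $f$ is strictly convex for $\zeta^2<\sqrt5-2$ and concave afterwards. The point $\zeta_0$ lies in the convex range, since $\zeta_0^2\le\frac16$. It follows that $\tau_0=-1/f'(\zeta_0)$ increases with $\zeta_0$, and that $\partial_{\zeta_0}D(\zeta)=-f''(\zeta_0)(\zeta-\zeta_0)\le0$ for $\zeta\ge1/\sqrt6$. Writing $D_7$ for the function $D$ at $d=7$, we obtain
\begin{equation}\label{eq:mono}
\tau_0\le\bar\tau:=\frac5{7\sqrt6}<\theta,\qquad D(\zeta)\ge D_7(\zeta)\quad\text{for }\zeta\ge1/\sqrt6.
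\end{equation}

\paragraph{Part (a).}
In the convex range, $D$ is positive except at $\zeta_0$. In the concave range, it suffices to check the right endpoint:
\[
D\big(\sqrt{2/5}\big)\ge D_7\big(\sqrt{2/5}\big)=\frac{14\sqrt{15}}{25}-\frac75-\log\frac{5\sqrt{15}}9=0.0026\ldots>0.
\]

\paragraph{Part (b).}
As a function of $m$, the variable $x$ satisfies $x'^2=1+1/(4x^2)$ and $x''=-1/(4x^3)$. The second derivative of $x(\log x+c)$ is therefore $(4x^2-\log x-c)/(4x^3)$. This is nonnegative for $x\ge1$ and $c\le4$, and $m\ge2/3$ implies $x>1$.

\paragraph{Part (c).}
The function $\kappa$ is convex by (b), with $\kappa(2/3)=0.0013\ldots$ and $\kappa'(2/3)=0.024\ldots$. Hence $\kappa\ge0$ on $[2/3,\infty)$. Since $x\zeta=m$ and $\log(5/\sqrt6)+\frac75=2.1135\ldots<2.12$,
\[
\bar\tau xD_7(\zeta)=m-\bar\tau x\Big(\log x+\log\frac5{\sqrt6}+\frac75\Big)\ge-\kappa(m).
\]
By \eqref{eq:mono}, $\tau_0xD(\zeta)\ge-(\tau_0/\bar\tau)\kappa(m)\ge-\kappa(m)$.

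\paragraph{Part (d).}
Put $\beta=1/(d-2)\le\frac15$. For $0<y\le1$,
\[
D(\zeta_0y)=\ell(y)+\log\big(1+\beta(1-y^2)\big)-2\beta(1-y).
\]
The derivative in $\beta$ is at most $(1-y^2)-2(1-y)\le0$, and the value at $\beta=\frac15$ is $g(y)$. Hence $\phi(\zeta_0y)\ge g(y)$ for $y\le1$, and both sides vanish for $y\ge1$. On $(0,1]$, the function $g(y)=D_7(y/\sqrt6)$ is convex, with $g(1)=g'(1)=0$. Its extension by zero is therefore convex and nonnegative. \qed

\end{appendices}

\end{document}
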